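\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}[theorem]{DEFINITION}
\newtheorem{lemma}[theorem]{LEMMA}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\tTh}{\widetilde\Theta}

\begin{document}

\title{Estimation of Graph Features with Limited Memory:\\ A Worst-Case Square-Root Law for Crawlers That See Neighbors' Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crawler of a social network pays for each API call, and many APIs attach to every neighbor list the degrees and properties of the listed users. We determine the worst-case value of this information to a crawler that keeps only $S$ bits between calls. The task is to estimate the average of a bounded node feature within $\varepsilon$, on an unknown graph with at most $m$ edges and relaxation time at most $t$. For fixed large $t$, fixed small $\varepsilon$ and every $S$ above a polylogarithmic minimum, the optimal number of calls is $\sqrt{m/S}+m^{1/3}$, up to logarithmic factors. When $t$ and $1/\varepsilon$ grow, it is $t\varepsilon^{-2}\sqrt{m/S}$ up to logarithmic factors, provided that $t^2\varepsilon^{-4}\le S\le(m/\varepsilon^4)^{1/3}$. The algorithm locates poorly visible parts of the graph by comparing each node's displayed degree with how often the node is listed. The lower bound allows adaptive and repeated queries and unlimited computation. The two bounds meet on dense graphs. For a prescribed lower density, a gap remains.
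\end{abstract}

\section{Introduction}

Statistics of an online social network (OSN), such as the share of accounts that are bots, usually have to be obtained by crawling. The crawler starts from one account and requests neighbor lists through an API that rations its calls. The standard method is a reweighted random walk~\cite{gjoka,cdkls}. On a graph with average degree $\bar d$ and relaxation time $t$, it estimates the average of a bounded feature within $\varepsilon$ using $\tO(t\bar d/\varepsilon^2)$ queries. Chierichetti and Haddadan~\cite{ch} showed that this is essentially optimal for sufficiently sparse graphs when a list contains only identifiers. They also noted that this optimum is reached with logarithmic memory.

Hasegawa, Hironaka and Shudo~\cite{hhs} point out that the APIs of X and Mastodon return more: each listed user comes with degrees and other properties. They add these users to the sample at no cost and observe lower errors in simulations. Their crawler stores every list that it downloads, although their estimator needs only two running sums. Two questions arise. How many queries can the free information save, and how much of it has to be remembered?

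We answer both questions in the worst case, up to logarithmic factors. Fix a large $t$ and a small $\varepsilon$, and let $S$ be at least polylogarithmic. On graphs with at most $m$ edges, a crawler with $S$ bits of memory needs, and can manage with,
\[
\tTh\bigl(\sqrt{m/S}+m^{1/3}\bigr)
\]
queries (Theorem~\ref{the:main}). Without neighbors' degrees the answer is $\tTh(\sqrt m)$ for all such $S$. Thus neither the degrees nor the memory gives a polynomial saving alone. Together they save a factor $\sqrt S$, until $S$ reaches $m^{1/3}$.

The algorithm uses a displayed degree as a checksum. If a node is listed by well-connected users less often than its degree predicts, its remaining edges lead to parts of the graph that a walk seldom visits. About $S$ nodes can be tested for such a deficit at once, without querying any of them.

The lower bound treats the lists as players in a communication game. The main difficulty is that exact degrees make the lists dependent. We give a way of exposing a random graph with prescribed degrees in which the players' inputs are independent.

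The graphs on which the two bounds meet are dense. The lower bound extends to every average degree $\bar d\ge\ln^4n$, where $n$ is the number of nodes. It shows that $S$ bits save at most a factor $\tO(\sqrt S)$ over the random walk in the worst case, as long as $t\bar d/\varepsilon^2\le n$.

\section{Preliminaries}

This section fixes the notation and the query model, and recalls the facts about random walks that we use.

\subsection{Definitions and Notations}

As in~\cite{hhs}, $G=(V,E)$ is a weakly connected directed graph without loops, and edges may be traversed in both directions. Let $n=|V|\ge2$, and let $\mu(u,v)\in\{0,1,2\}$ be the number of edges between $u$ and $v$. We write
\[
d(v)=d_{\rm in}(v)+d_{\rm out}(v),\qquad e(v,A)=\sum_{u\in A}\mu(u,v),\qquad \vol(A)=\sum_{v\in A}d(v),
\]
and $W=\vol(V)=2|E|$. A \emph{feature} is a function $f:V\to[0,1]$, and its average is $\bar f=\frac1n\sum_vf(v)$. Throughout, $t\ge1$, $0<\varepsilon\le1$ and
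\[
K=t/\varepsilon^2 .
\]
A tilde hides powers of the logarithms of the size bounds and of $K$.

\subsection{Model}

The \emph{list} of $v$ contains each node $u$ exactly $\mu(u,v)$ times. A query to $v$ returns $f(v)$ and this list. Each entry $u$ comes with the direction of its edge and with $d_{\rm in}(u)$, $d_{\rm out}(u)$ and $f(u)$. Identifiers have logarithmic length.

\begin{definition}
A \emph{crawler} starts from a seed and may query only the seed and nodes that appeared in earlier answers. Every query costs $1$, including a repeated query. The crawler has \emph{memory} $S$ if it carries only $S$ bits from one query to the next. It is \emph{$\varepsilon$-accurate} on a class of graphs if, for every graph in the class, every seed and every feature, its output is within $\varepsilon$ of $\bar f$ with probability at least $2/3$.
\end{definition}

A cache of answers counts toward $S$. Our lower bound also grants the crawler a free clock, a free random string that it can reread, and unlimited time and space while it handles an answer. Our algorithm needs none of these, and it reads each answer once from left to right.

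\subsection{Markov Chain Basics}

The simple random walk has transition matrix $P(u,v)=\mu(u,v)/d(u)$ and stationary distribution $\pi(v)=d(v)/W$. Its \emph{relaxation time} is $t_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $P$. The following facts are standard~\cite{lp}.

\begin{theorem}\label{the:basic}
\begin{enumerate}
\item[(i)] The relaxation time is the least number such that, for all $\phi:V\to\mathbb R$,
\[
\min_c\sum_vd(v)(\phi(v)-c)^2\le t_{\rm rel}\sum_{(u,v)\in E}(\phi(u)-\phi(v))^2 .
\]
\item[(ii)] If at least $\Phi\vol(A)$ edges join $A$ to $V\setminus A$ whenever $\vol(A)\le W/2$, then $t_{\rm rel}\le2/\Phi^2$. This also holds for multigraphs.
\item[(iii)] If $t_{\rm rel}\le t$, the lazy walk from any node is within total variation distance $\eta$ of $\pi$ after $O(t\log(W/\eta))$ steps.
\item[(iv)] If $t_{\rm rel}\le t$, the average of a function $g$ over $T$ steps of the stationary walk has variance at most $2t\,\E_\pi[g^2]/T$.
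\end{enumerate}
\end{theorem}

We also use the Chernoff and Hoeffding bounds, which remain valid for sampling without replacement~\cite{hoeffding}. One form is $\Pr[X\ge a]\le2^{-a}$ for binomial or hypergeometric $X$ and $a\ge6\,\E X$.

\subsection{Random Walk Sampling}

Our estimates are ratios. If $|F_f-n\bar f|\le\varepsilon n/3$ and $|F_1-n|\le\varepsilon n/3$, then
\begin{equation}\label{eq:ratio}
|F_f/F_1-\bar f|\le\frac{2\varepsilon/3}{1-\varepsilon/3}\le\varepsilon .
\end{equation}

\begin{lemma}\label{lem:walk}
Let $t_{\rm rel}\le t$. Along a stationary walk of $O(KW/n)$ steps, the sum of $f/d$ divided by the sum of $1/d$ is within $\varepsilon$ of $\bar f$ with probability at least $0.99$. The same holds for any longer walk.
\end{lemma}

\begin{proof}
Let $F_f$ be $W$ times the average of $f/d$ over $T$ steps. Its mean is $n\bar f$, and its variance is at most $2tnW/T$ by Theorem~\ref{the:basic}(iv). Apply Chebyshev's inequality to $F_f$ and $F_1$, and use~\eqref{eq:ratio}.
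\end{proof}

\section{Proposed Method}

This section describes a crawler that is given $\varepsilon$ and upper bounds $m\ge|E|$ and $t\ge t_{\rm rel}$. It does not know $n$ or $|E|$. Its memory is controlled by a parameter $s=2^J\le m$. Put
\[
L=\lceil\ln(1000\,mt/\varepsilon)\rceil,\qquad D=\sqrt{200Lm/s}.
\]
The aim is to replace the average degree $W/n$ in Lemma~\ref{lem:walk} by $D$.

\subsection{Core and Periphery}

\begin{definition}
A node is \emph{heavy} if $d(v)\ge D$, and \emph{light} otherwise. The \emph{core} $H$ consists of the heavy nodes at least half of whose list entries are heavy. The \emph{periphery} is $U=V\setminus H$.
\end{definition}

Since neighbors' degrees are displayed, one query to $v$ decides whether $v\in H$. The light nodes have volume at most $nD$. A heavy node of $U$ sends more than half of its edges to them. Hence
\begin{equation}\label{eq:volU}
\vol(U)\le3nD .
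\end{equation}
The periphery may nevertheless contain most of the nodes. We reach it by short walks that start on edges leaving $H$. The task is to find these edges without querying too many core nodes.

\subsection{Filtering Nodes by Their Degree Deficit}

We draw and store independent \emph{landmarks} $u_1,\dots,u_s$ from $\pi$, and query each to learn whether it lies in $H$. Put $X_i(v)=\mu(u_i,v)/d(u_i)$. For every set $A$,
\begin{equation}\label{eq:mean}
\E\bigl[X_i(v)\mathbf 1_{u_i\in A}\bigr]=e(v,A)/W .
\end{equation}
To calibrate $W$, we draw and query one more node $z$ from $\pi$, and compute
\[
Y=\frac1s\sum_iX_i(z),\qquad r(z)=2\sum_u\frac{\mu(u,z)}{d(u)},\qquad \widehat W=\frac{d(z)-D\sqrt{r(z)}}{Y}.
\]
We set $\widehat W=0$ unless its numerator and denominator are both positive.

\begin{definition}
For $0\le j\le J$, let $A_j(v)$ and $B_j(v)$ be the sums of $X_i(v)$ and of $X_i(v)^2$ over the indices $i\le2^j$ with $u_i\in H$. Define
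\begin{align*}
\ell_j(v)&=2^{-j}\max\bigl\{0,\ A_j(v)-3\sqrt{LB_j(v)}\bigr\},&
\nu(v)&=\frac1s\sum_{i:\,u_i\text{ heavy}}X_i(v),\\
p_j(v)&=\max\Bigl\{\frac1{d(v)},\ 1-\frac{\widehat W\ell_j(v)}{d(v)}\Bigr\},&
p(v)&=\min_jp_j(v).
\end{align*}
\end{definition}

The number $p_j(v)$ is the share of the degree of $v$ that the first $2^j$ landmarks leave unexplained. Querying these landmarks computes $p_j$ for $s$ stored nodes simultaneously.

\begin{lemma}\label{lem:land}
With probability at least $0.95$, all of the following hold.
\begin{enumerate}
\item[(a)] $\nu(v)\le2d(v)/W$ for all heavy $v$, and $\nu(v)\ge d(v)/(4W)$ for all $v\in H$.
\item[(b)] $p(v)\ge e(v,U)/d(v)$ for all $v$.
\item[(c)] $\sum_{j=0}^J(2^j/s)\sum_vd(v)p_j(v)=O(nD)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{ape:land}.
\end{proof}

A \emph{token} is a node $v$, stored with its degree and a threshold $x\in[0,1]$. A \emph{filter} has buffers $0,\dots,J$, each with room for $s$ tokens. Tokens enter buffer $0$. When buffer $j$ is full, we query $u_1,\dots,u_{2^j}$ and discard the tokens with $x>p_j(v)$. The others move on one at a time before buffer $j$ accepts new tokens. At the end of the input, the partly filled buffers are processed in increasing order.

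A token leaves the filter exactly when $x\le p(v)$. At that point we know $p(v)$, and also $\nu(v)$, because the last buffer uses all landmarks.

\subsection{Feature Estimation}

The following procedure uses two filters with the same landmarks. To \emph{draw} entries of a list means to choose them independently and uniformly. We draw at most $s$ entries per query and handle them before drawing more.

\medskip
\noindent\textbf{Algorithm 1} (one run at intensity $\lambda$; initially $F_f=0$).
\begin{enumerate}
\item For each heavy landmark, draw ${\rm Poisson}(\lambda/s)$ entries of its list. Send each heavy entry into the first filter with an independent uniform threshold.
\item When a token at $v$ leaves the first filter, query $v$. If $v\in H$, put
\[
\omega(v)=\frac{d(v)}{\lambda\nu(v)}
\]
and add $\omega(v)f(v)/(d(v)p(v))$ to $F_f$. Then draw ${\rm Poisson}(1/p(v))$ entries of the list of $v$, and give each the weight $\omega(v)$. Send the heavy ones into the second filter with threshold $1/2$, and the light ones directly to step 3. If $v\notin H$, discard the token.
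\item When a node of weight $\omega$ arrives, directly or from the second filter, run a simple random walk from it until the walk is in $H$. For every visit to a node $y\in U$, add $\omega f(y)/d(y)$ to $F_f$.
\item After step 1 has ended, empty the first filter and then the second.
\end{enumerate}
The same run also accumulates $F_1$ for the constant feature $1$, and returns $F_f/F_1$.

\medskip
The complete crawler first tests $200$ nodes drawn from $\pi$. If more than $3/8$ of them lie in $U$, it uses the walk of Lemma~\ref{lem:walk} for $O(KD)$ steps. Otherwise it draws the landmarks and runs Algorithm 1 for decreasing powers of two $\lambda$, starting from the least one that is at least $3\cdot10^5Km$. Each run is aborted after $C(s+KD)$ queries, where $C$ is a large constant. The first run that finishes gives the output.

\begin{theorem}\label{the:upper}
This crawler is $\varepsilon$-accurate on all graphs with at most $m$ edges and relaxation time at most $t$. It uses $O(sL^2)$ bits and $O(L(ts+KD))$ queries. In particular, if $\varepsilon\ge m^{-1/2}$ and $S\ge C'L^2$ for a suitable constant $C'$, then $S$ bits and
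\[
\tO\Bigl(\frac t{\varepsilon^2}\sqrt{\frac mS}+t\Bigl(\frac m{\varepsilon^4}\Bigr)^{1/3}\Bigr)
\]
queries suffice.
\end{theorem}

\begin{proof}
See Appendix~\ref{ape:upper}.
\end{proof}

\section{Lower Bound}

We now compare the proposed method with all possible crawlers. In this section $n$ and $\bar d$ are parameters of a class of graphs.

\subsection{Relationship between Memory and Query Count}

\begin{theorem}\label{the:lower}
Let $n$ be sufficiently large, $\ln^4n\le\bar d\le n$, $t\ge1024$, $\varepsilon\le1/32$ and $S\ge1$. Suppose that a crawler with memory $S$ and query budget $b$ is $\varepsilon$-accurate on all graphs with at most $n$ nodes, at most $n\bar d$ edges and relaxation time at most $t$. Then
\[
b=\tOm\Bigl(\min\Bigl\{n,\ K\bar d,\ \frac{K\bar d}{\sqrt S}+(n\bar dK^2)^{1/3}\Bigr\}\Bigr).
\]
The hard graphs have $\tTh(n)$ nodes and average degree $\tTh(\bar d)$.
\end{theorem}

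\begin{proof}
The graphs are described in Section~\ref{sec:hard} and analyzed in Appendix~\ref{ape:lower}.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{the:main}
Let $m$ be sufficiently large, $t\ge1024$, $\varepsilon\le1/32$ and $S\ge C'L^2$. Let $b^*$ be the least query budget of a crawler with memory $S$ that is $\varepsilon$-accurate on all graphs with at most $m$ edges and relaxation time at most $t$.
\begin{enumerate}
\item[(i)] If $t$ and $1/\varepsilon$ are at most polylogarithmic in $m$, then $b^*=\tTh(\sqrt{m/S}+m^{1/3})$.
\item[(ii)] If $t^2\varepsilon^{-4}\le S\le(m/\varepsilon^4)^{1/3}$, then $b^*=\tTh(t\varepsilon^{-2}\sqrt{m/S})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\varepsilon\ge m^{-1/2}$, so Theorem~\ref{the:upper} applies. Theorem~\ref{the:lower} with $n=\bar d=\lfloor\sqrt m\rfloor$ gives
\[
b^*=\tOm\bigl(\min\{\sqrt m,\ K\sqrt{m/S}+(mK^2)^{1/3}\}\bigr).
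\]
This proves (i). In (ii), the upper limit on $S$ makes the first term of Theorem~\ref{the:upper} dominant, and the lower limit gives $K\sqrt{m/S}\le\sqrt m$.
\end{proof}

\subsection{Hard Instances}\label{sec:hard}

Choose a prime $q\in[100\ln n,200\ln n]$, and put
\[
N=\Bigl\lfloor\frac n{6q^2}\Bigr\rfloor,\quad
\Delta=\Bigl\lfloor\frac{\bar d}{6q^2}\Bigr\rfloor,\quad
\tau=\Bigl\lfloor\frac t{1024}\Bigr\rfloor,\quad
S'=S+\lceil\log_2(8\Delta+2)\rceil .
\]
Then $\Delta\le N$ and $\Delta=\Omega(\ln^2n)$. If $K>N/q$, we decrease $t$ and increase $\varepsilon$ until $K=N/q$. This only makes the task easier, and the resulting bound will be $\tOm(n)$. Define
\[
h=\Bigl\lfloor\min\Bigl\{\frac N{qK},\ \frac\Delta{2q},\ \max\Bigl\{\frac\Delta{q\sqrt{S'}},\Bigl(\frac{N\Delta}{2q^2K}\Bigr)^{1/3}\Bigr\}\Bigr\}\Bigr\rfloor,
\qquad\delta=\frac h\Delta,\qquad k=\Bigl\lfloor\frac{4N}{hq\tau}\Bigr\rfloor .
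\]
We have $h\ge1$, $q\delta\le1/2$, $k\ge\varepsilon^{-2}$ and $kh\le N/2$. Theorem~\ref{the:lower} will follow from $b=\Omega(Kh)$.

\smallskip\noindent\textbf{Multigraph:}
Take $N$ \emph{columns} with $\Delta$ \emph{stubs} each. Choose distinct uniformly random columns $v_1,\dots,v_k$, called \emph{gateways}, and \emph{cut} $h$ random stubs of each. Take $N$ \emph{rows}, of which the first $kh$ have $\Delta-1$ \emph{slots} and the others have $\Delta$. Match the uncut stubs to the slots uniformly at random.

\smallskip\noindent\textbf{Removal of multiple edges:}
Replace each row and each column by $q^2$ \emph{clones} indexed by $\mathbb F_q^2$. If a row and a column share $j$ edges, join their clones $(x,y)$ and $(x',y')$ when
\[
y+y'-xx'\in\{0,\dots,\min(j,q)-1\}.
\]

\smallskip\noindent\textbf{Hidden nodes:}
Attach $hq$ stars to every clone of a gateway. Each star has $\tau$ nodes and is attached by one edge at its center. Finally, turn every undirected edge into two opposite directed edges.

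\smallskip\noindent\textbf{Feature:}
Clones have value $0$. All star nodes of gateway $v_g$ have the same value $\sigma_g\in\{0,1\}$.

\smallskip
If no multiplicity exceeds $q$, all column clones have the same degree. Until it is queried, a gateway differs from other columns only by being listed less often, by a factor $1-\delta$.

\subsection{Comparison with Existing Methods}

The reweighted, non-backtracking and Metropolis--Hastings walks keep $O(\log n)$ bits between queries when run without a cache and with polynomial precision. So does the method of~\cite{hhs}, for every value of its neighbor-sampling parameter $\alpha$. Under the assumptions of Theorem~\ref{the:lower}, all of them need $\tOm(\min\{n,K\bar d\})$ queries in the worst case. No other way of processing one list at a time can avoid this. For fixed $t$ and $\varepsilon$ on $n$-node graphs, these methods need $\tOm(n)$ queries. With $\sqrt n$ bits, for example, the proposed method needs $\tO(n^{3/4})$.

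The degrees are also necessary. Suppose that lists show identifiers and feature values but no degrees. Use the same construction with $h=\lfloor\min\{N/(qK),\Delta/(2q)\}\rfloor$, but cut no stubs and give every row $\Delta$ slots. A gateway then has no effect on any answer until it is queried, so it is found with probability at most $b/(N-k+1)$. This replaces Lemma~\ref{lem:gate}, and the rest of Appendix~\ref{ape:lower} gives $b=\tOm(\min\{n,K\bar d\})$ for unlimited memory.

\subsection{Discussion}

The proof of Theorem~\ref{the:lower} counts only the bits extracted from each answer. It therefore also covers crawlers with unlimited memory when a query returns one page of $B$ list entries. The page takes the place of the memory state, with $S=O(B\log n)$.

For a prescribed average degree $\bar d\ll n$, our bounds do not match. The memory-dependent term is $K\bar d\sqrt{(n/\bar d)/S}$ in the upper bound and $K\bar d/\sqrt S$ in the lower bound. We also leave open the exact dependence on large $t$ and $1/\varepsilon$ outside the range of Theorem~\ref{the:main}(ii). The constants and logarithmic factors are not optimized, and we make no claim about performance on real OSNs.

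\section{Related Work}

We first discuss crawling. Chierichetti et al.~\cite{cdkls} analyzed the query cost of walk-based node samplers. Chierichetti and Haddadan~\cite{ch} proved the lower bound $\Omega(t_{\rm mix}\bar d/\varepsilon^2)$ for averages when $\bar d=\omega(\log n)$, $t_{\rm mix}=o(n/\bar d^2)$ and lists contain only identifiers. Wang et al.~\cite{wang} and Hasegawa et al.~\cite{hhs} use neighbors' properties in the estimator, whereas we use neighbors' degrees to choose the queries. The closest algorithm is that of Ben-Eliezer et al.~\cite{beof}. It stores a core and its whole neighborhood and then samples the periphery, and it has a variant for displayed degrees. Its cost is bounded in terms of structural parameters that are validated empirically. Full-list queries are also studied in~\cite{tt,bcs}, in models that supply random nodes or edges.

Several of our ingredients are known. Estimation by walks that leave a set and return to it is the tour method of Avrachenkov et al.~\cite{ars}. Broder et al.~\cite{bkru} used stationary landmarks to trade space for time in connectivity testing. The filter is a form of successive elimination~\cite{emm}, and its confidence bound uses an exponential inequality in the style of Catoni~\cite{catoni}. The estimate $\widehat W$ is a variant of collision counting~\cite{kls}.

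Next, we discuss lower bounds. Finding a biased coordinate under an information constraint is Shamir's hide-and-seek problem~\cite{shamir}. Braverman et al.~\cite{bgmnw} proved a distributed data processing inequality for interactive protocols. Our inequality~\eqref{eq:sdpi} is a version of theirs, for which we include a short proof. These results need inputs that are independent given the hidden parameter. Appendix~\ref{ape:lower} obtains such inputs from a graph whose degrees are all known, and it also allows the crawler to inspect any coordinate directly.

\section{Conclusion}

We studied feature estimation by crawlers that see their neighbors' degrees and keep $S$ bits between queries. On rapidly mixing graphs with at most $m$ edges and at fixed accuracy, the worst-case cost is $\tTh(\sqrt{m/S}+m^{1/3})$. The free information in a neighbor list can thus save a polynomial factor, but only if the crawler has polynomial memory with which to compare different lists.

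\appendix

\section{Proof of Lemma~\ref{lem:land}}\label{ape:land}

We use $n\le2m$, $e^{-L}\le1/(1000m)$ and $sD^2\ge100LW$.

\smallskip\noindent\emph{Part (a).}
Let $v$ be heavy, and put $\kappa=sDd(v)/(2W)\ge50L$. The variable $sD\nu(v)/2$ is a sum of independent terms in $[0,1]$. By~\eqref{eq:mean}, its mean is at most $\kappa$, and at least $\kappa/2$ if $v\in H$. It exceeds $2\kappa$ with probability at most $e^{-\kappa/3}$. For $v\in H$, it falls below $\kappa/4$ with probability at most $e^{-\kappa/16}$. A union bound shows that (a) fails with probability less than $0.01$.

\smallskip\noindent\emph{Confidence bounds.}
For $y\ge0$ we have $e^{y-y^2/2}\le1+y$. Hence, for $\theta>0$,
\[
\E\exp\bigl(\theta A_j(v)-\theta^2B_j(v)/2\bigr)\le\exp\bigl(\theta2^je(v,H)/W\bigr).
\]
By Markov's inequality, except with probability $e^{-3L}$,
\[
A_j(v)-\theta B_j(v)/2-3L/\theta\le2^je(v,H)/W .
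\]
If $B_j(v)=0$, then $\ell_j(v)=0$. Otherwise $W^{-2}\le B_j(v)\le s$. A power of two $\theta$ between $\sqrt{3L/B_j(v)}$ and twice that value makes the two subtracted terms total at most $3\sqrt{LB_j(v)}$. There are at most $3L$ relevant values of $\theta$ and at most $2L$ values of $j$. So, except with probability $0.01$,
\begin{equation}\label{eq:conf}
W\ell_j(v)\le e(v,H)\qquad\text{for all $v$ and $j$.}
\end{equation}

\smallskip\noindent\emph{Calibration.}
Given $z$, the variable $WY$ has mean $d(z)$ and variance at most $Wr(z)/s\le D^2r(z)/100$. With probability at least $0.99$ it is within $D\sqrt{r(z)}$ of its mean. In that case
\[
0\le W-\widehat W\le2WD\sqrt{r(z)}/d(z).
\]
Since $\sum_zr(z)=2n$, the right side has expectation $2D\sum_z\sqrt{r(z)}\le3nD$. So, except with probability $0.02$,
\begin{equation}\label{eq:cal}
W-300nD\le\widehat W\le W .
\end{equation}
Inequalities~\eqref{eq:conf} and~\eqref{eq:cal} give $d(v)-\widehat W\ell_j(v)\ge e(v,U)\ge0$, which proves (b).

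\smallskip\noindent\emph{Part (c).}
Since $\sum_vX_i(v)=1$, the sum $\sum_vA_j(v)$ counts the first $2^j$ landmarks that lie in $H$. In particular, $\sum_v\ell_j(v)\le1$. Under~\eqref{eq:conf} and~\eqref{eq:cal},
\[
\sum_vd(v)p_j(v)\le n+\sum_v\bigl(d(v)-\widehat W\ell_j(v)\bigr)\le n+300nD+\Gamma_j,
\]
where
\[
\Gamma_j=\frac W{2^j}\Bigl(\#\{i\le2^j:u_i\in U\}+3\sqrt L\sum_v\sqrt{B_j(v)}\Bigr)\ge0 .
\]
We have $\E\sum_vX_i(v)^2\le\E[2/d(u_i)]=2n/W$. By~\eqref{eq:volU} and the Cauchy--Schwarz inequality,
\[
\E\Gamma_j\le3nD+3n\sqrt{2LW/2^j}\le4nD\sqrt{s/2^j}.
\]
Thus $\E\sum_j(2^j/s)\Gamma_j\le4nD\sum_j\sqrt{2^j/s}\le14nD$. This sum is at most $1400nD$ except with probability $0.01$. Since $\sum_j2^j/s\le2$ and $D\ge1$, (c) follows. \qed

\section{Proof of Theorem~\ref{the:upper}}\label{ape:upper}

We begin with the walks of step 3. Let $R_w$ be the sum of $f(y)/d(y)$ over the visits $y$ that a walk from $w$ makes before it is in $H$. Thus $R_w=0$ for $w\in H$.

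\begin{lemma}\label{lem:exc}
If $\pi(U)\le1/2$, then
\[
\sum_we(w,H)\,\E R_w=\sum_{y\in U}f(y),\qquad\sum_we(w,H)\,\E R_w^2\le4tn .
\]
\end{lemma}

\begin{proof}
Let $P_U$ be the restriction of $P$ to $U$. It is self-adjoint for $\langle\phi,\psi\rangle=\sum_{y\in U}d(y)\phi(y)\psi(y)$. If $\phi$ vanishes on $H$, then $(\E_\pi\phi)^2\le\pi(U)\E_\pi\phi^2$. Theorem~\ref{the:basic}(i) then gives $\langle\phi,(I-P_U)\phi\rangle\ge\langle\phi,\phi\rangle/(2t)$. Hence $M=(I-P_U)^{-1}$ has norm at most $2t$.

For $w\in U$ we have $e(w,H)/d(w)=((I-P_U)1)(w)$. So for every $\psi$,
\[
\sum_{w\in U}e(w,H)(M\psi)(w)=\langle1,\psi\rangle .
\]
Put $g=f/d$. Since $\E R_w=(Mg)(w)$, the first claim follows. Expanding the square and using the Markov property gives $\E R_w^2\le2\,M(g\cdot Mg)(w)$. The second sum is therefore at most $2\langle g,Mg\rangle\le4t\langle g,g\rangle\le4tn$.
\end{proof}

By Theorem~\ref{the:basic}(iii), all draws from $\pi$ can be made with $O(stL)$ queries and total variation error $0.01$. By Hoeffding's inequality, except with probability $0.01$, the initial test selects the plain walk only if $\pi(U)\ge1/4$, and selects Algorithm 1 only if $\pi(U)\le1/2$. In the first case~\eqref{eq:volU} gives $W/n\le12D$, and Lemma~\ref{lem:walk} applies.

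Now suppose that $\pi(U)\le1/2$. Fix landmarks and $\widehat W$ satisfying Lemma~\ref{lem:land}, and consider a run with no query limit.

\smallskip\noindent\emph{Mean.}
The numbers of tokens leaving the first filter at the nodes $v\in H$ are independent Poisson variables with means $\lambda\nu(v)p(v)=d(v)p(v)/\omega(v)$. Their direct contributions therefore have total mean $\sum_{v\in H}f(v)$. The expected number of times that step 2 draws $w$ from the list of $v$ is $\mu(v,w)/\omega(v)$.

A heavy node $w\in U$ has $p(w)\ge e(w,U)/d(w)>1/2$ by (b), so the second filter never discards a node of $U$. By Lemma~\ref{lem:exc}, the walks contribute $\sum_{y\in U}f(y)$ in expectation. Hence $\E F_f=n\bar f$.

\smallskip\noindent\emph{Variance.}
Put $a(v)=d(v)p(v)\ge1$ and $Q(v)=\sum_w\mu(v,w)\E R_w^2$. One surviving token at $v\in H$ contributes $\omega(v)(f(v)/a(v)+Z)$, where $Z$ is a compound Poisson sum of variables $R_w$. Its variance is $Q(v)/a(v)$. The expected number of its terms with $w\in U$ is $e(v,U)/a(v)\le1$. By Cauchy--Schwarz, $(\E Z)^2\le Q(v)/a(v)$ as well. Since $\omega(v)\le4W/\lambda$ by (a),
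\begin{align*}
\operatorname{Var}F_f
&\le\sum_{v\in H}\frac{a(v)}{\omega(v)}\cdot2\omega(v)^2\Bigl(\frac1{a(v)^2}+\frac{2Q(v)}{a(v)}\Bigr)\\
&\le\frac{8W}\lambda(n+8tn)\le\frac{72tnW}\lambda .
\end{align*}
By~\eqref{eq:ratio} and Chebyshev's inequality, the run errs by more than $\varepsilon$ with probability at most $1296KW/(\lambda n)$.

\smallskip\noindent\emph{Queries.}
Put $\rho=4\lambda/W$. By (a), for either filter and each $x\in[0,1]$, the expected number of entering tokens at $v$ with threshold at most $x$ is at most $\rho d(v)x$. Let $N_j$ count the tokens that enter buffer $j$, and let $N_{J+1}$ count those that leave the filter. Then
\[
\E N_0\le\rho W,\qquad\E N_{j+1}\le\rho\sum_vd(v)p_j(v).
\]
The filter makes at most $\sum_{j\le J}2^j(1+N_j/s)$ queries. Since $W\le2n^2$ and $W/s\le D^2/100$, we have $W/s\le nD$. By (c), the filter makes $O(s+\rho nD)$ queries in expectation, and $\E N_{J+1}=O(\rho nD)$.

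Drawing entries and testing survivors for membership in $H$ costs $O(1)$ queries per landmark, per survivor and per $s$ drawn entries. At most $3\lambda$ entries are drawn in expectation, so this is also $O(s+\rho nD)$. The identity in the proof of Lemma~\ref{lem:exc}, with $\psi=1$, shows that the walks make at most $\rho\vol(U)\le3\rho nD$ visits to $U$ in expectation. The expected cost of the run is therefore $O(s+\lambda nD/W)$.

\smallskip\noindent\emph{Choice of $\lambda$.}
Let $\lambda^*$ be the least power of two that is at least $3\cdot10^5KW/n$. It is among the values tried, because $W/n\le m$. The error probabilities of the runs with $\lambda\ge\lambda^*$ form a geometric series with sum less than $0.01$. The run at $\lambda^*$ has expected cost $O(s+KD)$, so for large $C$ it exceeds the limit with probability at most $0.01$. Outside these events the output is within $\varepsilon$ of $\bar f$. The total failure probability is less than $0.1$, and there are $O(L)$ runs.

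\smallskip\noindent\emph{Memory.}
The crawler stores $s$ landmarks, $2(J+1)$ buffers and two batches of drawn entries. Real numbers are kept to $O(L)$ bits, and $p_j$ is rounded upward in the same way at every evaluation. A run is aborted if a Poisson count does not fit in $O(L)$ bits. With a large enough constant, this changes the weights and probabilities by an arbitrarily high power of $\varepsilon/(1000mt)$, which the slack in the failure probability absorbs. The total is $O(sL^2)$ bits.

For the last claim of the theorem, let $s$ be the largest power of two not exceeding $\min\{S/(C'L^2),(m/\varepsilon^4)^{1/3}\}$. Then $s\le m$ and $ts\le K\sqrt{m/s}$. \qed

\section{Proof of Theorem~\ref{the:lower}}\label{ape:lower}

We use the construction of Section~\ref{sec:hard}, with a fixed row clone as the seed. Suppose that $b\le cKh$ for a small constant $c<1$. Then $b\le N/100$. We call a probability \emph{negligible} if it is $O(n^{-2})$.

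\subsection{The Graph Belongs to the Class}

\begin{lemma}\label{lem:valid}
Except with negligible probability, no multiplicity exceeds $q$, and the graph has at most $n$ nodes, at most $n\bar d$ edges and relaxation time at most $t$. The star nodes form a fixed fraction $\beta\ge1/2$ of all nodes.
\end{lemma}

\begin{proof}
There are $2Nq^2$ clones and $khq^3\tau\in[2Nq^2,4Nq^2]$ star nodes. There are at most $2Nq^2(\Delta q+4)\le n\bar d$ directed edges. Each multiplicity is hypergeometric with mean at most $2$, so it exceeds $q$ with probability at most $2^{-q}$. It remains to bound the relaxation time, and we may work with the undirected graph.

Consider a set $A$ of rows and columns with at most half the volume of the multigraph. Let $a$ be the volume of its larger side, so that $a\ge\vol(A)/2\ge|A|\Delta/4$. The other side of $A$ holds at most half of the half-edges on its side. By Hoeffding's inequality, fewer than $a/4$ edges leave $A$ with probability at most $e^{-a/8}\le e^{-|A|\Delta/32}$. The sum of this bound over all nonempty $A$ is negligible. Theorem~\ref{the:basic}(ii) with $\Phi=1/8$ gives relaxation time at most $128$ for the multigraph.

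For fixed $i$, the relation $y+y'-xx'=i$ defines a $q$-regular bipartite graph. Two points on one side have one common neighbor if their first coordinates differ, and none otherwise. Its biadjacency matrix therefore has norm at most $\sqrt q$ on vectors with sum zero. On the graph of clones, functions that are constant on each clone set reproduce the spectrum of the multigraph. On their orthogonal complement, the bound just proved makes all eigenvalues of the walk at most $1/\sqrt q$. So this graph also has relaxation time at most $128$.

Now take any function $\phi$, shifted so that its degree-weighted mean on the graph of clones is zero. Consider a star attached at a clone $x$, and let $\mathcal E$ be the sum of squared differences of $\phi$ over its edges, including the attaching edge. Using $(y+y')^2\le2y^2+2y'^2$ twice, we see that the star adds at most $7\tau\phi(x)^2+6\tau\mathcal E$ to $\sum_vd(v)\phi(v)^2$. The number of stars at $x$ is at most the degree of $x$ in the graph of clones. Theorem~\ref{the:basic}(i) gives $t_{\rm rel}\le128(1+7\tau)\le t$.
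\end{proof}

\subsection{Exposing the Matching with Independent Coins}

A row or column is \emph{opened} when one of its clones is first queried. We fix all identifiers in advance, naming star nodes by the index $g$ of their gateway, and we sort all lists. The degrees and feature values of all clones are also fixed in advance. The answer for a clone is thus determined by the multiplicities at its row or column and, for a gateway, by $g$ and $\sigma_g$.

We use this rule to answer every query to a clone, and we stop a run that queries a star node of an unopened gateway. This changes nothing on graphs satisfying Lemma~\ref{lem:valid}, and it defines the run on all other inputs.

Arrange all $N\Delta$ stubs, cut or not, in a uniformly random order, called the \emph{tape}. Split the tape into consecutive \emph{blocks} of $8\Delta$ stubs, the last possibly shorter. Give each stub a \emph{coin}. A cut stub is inactive, and every other stub is independently active with probability $1/2$. The matching is exposed as follows.
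\begin{itemize}
\item When the $i$-th row to be opened has $y$ empty slots, it takes the first $y$ active stubs of block $i$ that belong to unopened columns. If there are too few, the simulation fails and stops.
\item When a column is opened, its uncut stubs that no row has taken are placed in uniformly random empty slots.
\end{itemize}

\begin{lemma}\label{lem:sim}
The simulated run and the true run have negligible total variation distance.
\end{lemma}

\begin{proof}
Condition on the cut stubs, on the part of the matching exposed so far, and on the absence of failure up to and including the current step. All unmatched uncut stubs belong to unopened columns. Permuting their tape positions, together with their coins, preserves both the distribution and the conditioning. Hence a newly opened row takes a uniformly random $y$-subset of them. This is the true conditional law, and the column step has the true conditional law by definition. The distance is therefore at most the probability of failure.

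To bound that probability, condition on the cut stubs, the first $i-1$ blocks with their coins, and all randomness other than the tape and the coins. This determines the run until the $i$-th row is opened. Block $i$ is a uniform sample from at least $0.92N\Delta$ stubs. At most $N+b\Delta\le0.02N\Delta$ of these are cut or belong to opened columns, and the others have fresh fair coins. So block $i$ contains $\Delta$ usable stubs except with probability $e^{-\Omega(\Delta)}$. The sum over $i\le b$ is negligible.
\end{proof}

\subsection{Gateways Are Hard to Find}

\begin{lemma}\label{lem:gate}
For each $g$ and any values $\sigma_1,\dots,\sigma_k$, gateway $v_g$ is opened with probability $O(b/N)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sim} we may work in the simulation. A column has at most $8\Delta/N\le8$ stubs per block in expectation. Except with negligible probability, every column thus has at most $q$ stubs in each block, and at most $q(1+b\Delta/N)$ stubs in the first $b$ blocks.

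Fix such a tape. Also fix the other gateways with their cut stubs and coins, the crawler's random string, and the randomness used to choose empty slots. Let $\mathcal C$ be the set of the remaining $N-k+1\ge N/2$ columns. The gateway $v_g$ is uniform in $\mathcal C$.

Let $x=(x_v)_{v\in\mathcal C}$ denote the coins of these columns. The \emph{reference run} on $x$ is the simulation in which no column of $\mathcal C$ is treated as a gateway. It is a deterministic function of $x$. It never runs out of empty slots, since it fills at most $b\Delta$ of them. Let $E_v$ be the event that it opens $v$. If $v_g=v$, the simulation agrees with the reference run until $v$ is opened. We must therefore bound the probability of $E_v$ when $x_v$ has the law of a gateway's coins and all other coins in $x$ are fair.

\smallskip\noindent\emph{Step 1: independent biased coins.}
Let $\Pr_0$ make all coins in $x$ fair. Let $\Pr_v$ instead make each stub of $v$ independently active with probability $(1-\delta)/2$. The law $\Pr_v$ arises by cutting each stub of $v$ independently with probability $\delta$. The gateway law is the same experiment conditioned on exactly $h$ cuts. By Bayes' rule, their ratio at a vector $x_v$ with $w$ active stubs is
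\[
\frac{\Pr[{\rm Bin}(\Delta-w,\,2\delta/(1+\delta))=h]}{\Pr[{\rm Bin}(\Delta,\delta)=h]} .
\]
For $w\le3\Delta/4$, both binomials have variance $\Theta(h)$, and $h$ is the mean of the second. The numerator is then $O(h^{-1/2})$ and the denominator is $\Omega(h^{-1/2})$. Under the gateway law, $w>3\Delta/4$ has probability at most $e^{-\Delta/8}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\sum_{v\in\mathcal C}\Pr\nolimits_v[E_v]=O(b).
\end{equation}
Note that $\sum_v\Pr_0[E_v]\le b$.

\smallskip\noindent\emph{Step 2: the transcript.}
We record the reference run as follows. After each query to a row clone, we write down the crawler's new memory. If the row is newly opened, we also write down the position of the last stub taken, or a failure symbol. This takes at most $S'$ bits. When a column $v\in\mathcal C$ is opened, we write down $x_v$.

The recorded positions and $x_v$ determine which rows took stubs of $v$. So the transcript determines every answer other than those for row clones, and it determines the crawler's memory at all times. Given the earlier entries, an entry for the $i$-th opened row depends only on the coins of block $i$, also when the query is repeated. An entry for a column fixes individual coins. Hence the set of inputs $x$ that produce a given initial part of the transcript is a product over blocks. Under $\Pr_0$, the blocks remain independent given that part.

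Let $\Pi_v$ be the transcript just before $x_v$ is written down, or the whole transcript if this never happens. It determines whether $E_v$ occurs. For a set of coins $y$ and a partial transcript $\Pi$, let $\KL(y\mid\Pi)$ be the relative entropy of the conditional law of $y$ under $\Pr_0$ with respect to the uniform law. We claim that
\begin{equation}\label{eq:info}
\sum_v\E_0\KL(x_v\mid\Pi_v)\le bS' .
\end{equation}
Let $\Pi$ be the current transcript and $\mathcal U$ the set of unopened columns of $\mathcal C$. Consider the potential
\[
\KL(x_{\mathcal U}\mid\Pi)+\sum_{v\in\mathcal C\setminus\mathcal U}\KL(x_v\mid\Pi_v),
\]
which starts at zero. A row entry raises its expectation by the conditional mutual information between that entry and $x_{\mathcal U}$, which is at most $S'$. Opening a column leaves its expectation unchanged, by the chain rule. At the end, $\KL(x_{\mathcal U}\mid\Pi)\ge\sum_{v\in\mathcal U}\KL(x_v\mid\Pi)$, because the uniform law is a product. This proves~\eqref{eq:info}.

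\smallskip\noindent\emph{Step 3: from information to detection.}
Fix $v$. Let $\Lambda_i$ be the likelihood ratio of $\Pr_v$ to $\Pr_0$ on block $i$. It is a product of at most $q$ factors $1\pm\delta$, so $|\Lambda_i-1|\le2q\delta\le1$. Put
\[
a_i=\E_0[\Lambda_i\mid\Pi_v]-1,\qquad Z_\pm=\prod_i(1\pm a_i).
\]
By conditional independence, $Z_+=\E_0[\prod_i\Lambda_i\mid\Pi_v]$ and $Z_-=\E_0[\prod_i(2-\Lambda_i)\mid\Pi_v]$. Both are nonnegative with mean $1$, and $\Pr_v[E_v]=\E_0[Z_+\mathbf 1_{E_v}]$. Since $1-\sum_ia_i^2\le Z_+Z_-\le1$,
\[
\E_0\bigl(\sqrt{Z_+}-\sqrt{Z_-}\bigr)^2=2-2\,\E_0\sqrt{Z_+Z_-}\le2\,\E_0\sum_ia_i^2 .
\]
At least one of $Z_+$ and $Z_-$ is at most $1$, so $Z_+\le2+2(\sqrt{Z_+}-\sqrt{Z_-})^2$.

By Pinsker's inequality, $a_i^2$ is at most $8q^2\delta^2$ times the relative entropy of the coins of $v$ in block $i$, given $\Pi_v$. These relative entropies add up to $\KL(x_v\mid\Pi_v)$. Therefore
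\begin{equation}\label{eq:sdpi}
\Pr\nolimits_v[E_v]\le2\Pr\nolimits_0[E_v]+32q^2\delta^2\,\E_0\KL(x_v\mid\Pi_v).
\end{equation}
If $h\le\Delta/(q\sqrt{S'})$, then $q^2\delta^2S'\le1$. Summing~\eqref{eq:sdpi} and using~\eqref{eq:info} gives $\sum_v\Pr_v[E_v]\le34b$.

\smallskip\noindent\emph{Step 4: the remaining case.}
Otherwise $h^3\le N\Delta/(2q^2K)$. The event $E_v$ depends on $x_v$ only through its $r\le q(1+b\Delta/N)$ coins in the first $b$ blocks. Since $b\le Kh$ and $q\delta\le1/2$,
\[
qr\delta^2\le q^2\delta^2+\frac{q^2Kh^3}{N\Delta}\le1 .
\]
Under $\Pr_v$, the log-likelihood ratio of these coins is a sum of $r$ independent terms, each with mean at most $\delta^2$ and range at most $3\delta$. By Hoeffding's inequality, it exceeds $2$ with probability at most $e^{-2q/9}\le n^{-22}$. Hence $\Pr_v[E_v]\le e^2\Pr_0[E_v]+n^{-22}$, and~\eqref{eq:goal} holds in this case too.
\end{proof}

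\subsection{Completion of the Proof}

Choose $\xi\in\{-1,1\}$ uniformly. Given $\xi$, let the values $\sigma_g$ be independent Bernoulli variables with mean $1/2+8\xi\varepsilon$, independent of the graph. Since $k\ge\varepsilon^{-2}$, their average is within $4\varepsilon$ of this mean except with probability $1/64$. In that case $\xi(\bar f-\beta/2)\ge2\varepsilon$. By Lemma~\ref{lem:valid}, comparing the crawler's output with $\beta/2$ thus identifies $\xi$ with probability at least $2/3-1/64-o(1)>0.64$.

On the other hand, the run depends on $\sigma_g$ only after $v_g$ has been opened. By Lemma~\ref{lem:gate}, the expected number of opened gateways is
\[
O(kb/N)=O\bigl(b/(h\tau)\bigr)=O(c/\varepsilon^2).
\]
With probability at least $0.99$, the crawler therefore sees at most $r=O(c/\varepsilon^2)$ of the values $\sigma_g$. Given $\xi$, these values are independent in the order in which they are seen. By Pinsker's inequality, the laws of $r$ such values under $\xi=1$ and $\xi=-1$ have total variation distance $O(\varepsilon\sqrt r)=O(\sqrt c)$. So the crawler identifies $\xi$ with probability at most $0.51+O(\sqrt c)$.

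For small $c$ this is a contradiction. Hence $b=\Omega(Kh)$, and substituting the value of $h$ proves Theorem~\ref{the:lower}. \qed

\end{document}
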